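\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage{algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\re}{Re}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Sharp line search bounds for the boosted second-order convex splitting algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shen, Shang and Sun combined the BDF2--Adams--Bashforth discretization of a gradient flow with preconditioning and an aggressive Armijo line search. They proved global convergence for time steps $\delta t<2/(3L)$, provided that the line search steps stay below an explicit bound. We determine the exact value of this bound for every Armijo constant and every $\delta t\le 1/L$. It is the maximum of three elementary expressions, and it grows like $1/\delta t$ for small time steps, whereas the known bound grows like $1/\sqrt{\delta t}$. Below it, the iterates converge to a critical point of every level-bounded Kurdyka--\L ojasiewicz energy, with no smoothness of the implicit part. Above it, there are a coercive semi-algebraic energy on $\mathbb R^3$ with Lipschitz gradient and a diagonal proximal weight for which no cluster point is critical. We also find the exact bound for the line search on the original energy when the Armijo constant is at most $L/4$, and we give a condition on the preconditioner under which the first line search needs no bound at all.
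\end{abstract}

\paragraph{MSC codes.} 65K10, 65F08, 90C26.

\section{Introduction}\label{sec:intro}
This paper concerns the minimization problem
\begin{equation}\label{eq:problem}
\min_{u\in X}E(u)=H(u)+F(u)
\end{equation}
on a finite-dimensional Hilbert space $X$. The function $H$ is proper, lower semicontinuous and convex, $f=\nabla F$ is $L$-Lipschitz with $L>0$, and $E$ is level-bounded.

A classical discretization of the subgradient flow of $E$ uses the second-order backward differentiation formula (BDF2), with $\partial H$ treated implicitly and $f$ extrapolated \cite{ARW,ShenYang}. Shen, Shang and Sun \cite{SSS} turned it into an optimization method. Given $u^{n-1}$ and $u^n$, they compute $y^n$ from
\begin{equation}\label{eq:scheme}
\frac{2}{3\delta t}(3y^n-4u^n+u^{n-1})+M(y^n-\hat u^n)+v^n+2f(u^n)-f(u^{n-1})=\mathbf 0,\qquad v^n\in\partial H(y^n).
\end{equation}
The self-adjoint positive-semidefinite weight $M$ encodes the preconditioner, and $\hat u^n=u^n+\kappa(u^n-u^{n-1})$. The choices $\kappa=0$ and $\kappa=\frac13$ are called FlowBBAp and FlowBBApe. As in the boosted difference-of-convex (DC) algorithm \cite{AFV,AV}, the next iterate lies beyond $y^n$:
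\[
u^{n+1}=y^n+\lambda_nd^n,\qquad d^n=y^n-u^n,\quad\lambda_n\ge0.
\]
With an Armijo constant $\alpha>0$ and the varying energy
\[
E^n(u)=E(u)+\frac1{\delta t}\|u-u^n\|^2-\frac1{3\delta t}\|u-u^{n-1}\|^2+\ip{f(u^n)-f(u^{n-1})}{u-u^{n-1}},
\]
the step must pass either the multistep predictive compatible line search (MPCLS) or the normal line search (NLS):
\begin{align}
\text{MPCLS:}&\qquad E^n(u^{n+1})\le E^n(y^n)-\alpha\lambda_n\|d^n\|^2,\label{eq:MPCLS}\\
\text{NLS:}&\qquad E(u^{n+1})\le E(y^n)-\alpha\lambda_n\|d^n\|^2.\label{eq:NLS}
\end{align}

In a two-step method, a long boost returns as momentum in the next subproblem. The convergence theory therefore restricts $\lambda_{\max}=\sup_n\lambda_n$. Throughout the paper we write
\[
b=\frac{2}{3\delta tL},\qquad a=\frac\alpha L .
\]
The main result of \cite{SSS}, Theorem 1 there, gives the global convergence of FlowBBAp with MPCLS if $\nabla H$ is Lipschitz, an auxiliary function has the Kurdyka--\L ojasiewicz (KL) property, and
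\begin{equation}\label{eq:old}
b>1,\qquad 1+\lambda_{\max}<\sqrt{2b-1/2}.
\end{equation}
Theorem 3 there treats FlowBBApe with NLS for $b>1$ and $1+\lambda_{\max}<\sqrt{(5b-2)/(b+1)}$. Near the largest admitted time step, both conditions require $\lambda_{\max}<0.225$, while the least squares experiments of \cite{SSS} allow steps up to $5$. This raises the questions of whether a restriction is necessary and where the true limit lies.

Related work does not, to our knowledge, answer these questions. Without boosting and for quadratic $H$, the framework of Quan, Wang, Wang and Xu \cite[Theorem 3.1]{QWWX} gives dissipation of a modified energy for $\delta t\le8/(9L)$ in the present normalization. With $M=0$ and $\lambda_n=0$, the scheme is an inertial forward-reflected-backward method \cite{MT}. Its nonconvex theory, with a different line search, is developed in \cite{WTOW}. The sequel \cite{ShenSun} of \cite{SSS} uses extrapolation in place of the line search. Worst-case rates of the one-step boosted DC algorithm are studied in \cite{AKT}. Periodic orbits have been used to delimit the parameters of implicit BDF schemes \cite{Pierre} and of the heavy-ball method \cite{GTD}. We take from \cite{GTD} the idea of placing a cycle on the roots of unity.

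Our results are expressed through the constants
\begin{equation}\label{eq:R}
\begin{gathered}
R_1=\frac a2+\sqrt{\Big(\frac a2-1\Big)^2+2b-\frac12},\qquad R_2=b-\frac12+a,\qquad R_3=\frac{6b+2}{2b+3},\\
R^*=\max\{R_1,R_2,R_3\},\qquad R_4=\frac{3b+\frac12-\bar a}{b+1-\bar a},\quad\text{where }\bar a=\min\Big\{a,\frac14\Big\}.
\end{gathered}
\end{equation}
First, we replace \eqref{eq:old} by
\[
b\ge\tfrac23,\qquad 1+\lambda_{\max}<R^*,
\]
we remove the smoothness of $H$, and we require the KL property only of $E$ (Theorem~\ref{thm:global}). Second, we prove that $R^*$ is exact. For every such $\delta t$, every $\alpha$ and every backtracking factor, each trial step larger than $R^*-1$ fails on some problem that meets the regularity assumptions of \cite{SSS} (Theorem~\ref{thm:sharp}). Third, we show that $R_4$ plays the same role for NLS, and that it is exact when $\alpha\le L/4$. We also prove convergence for FlowBBApe with MPCLS, which is tested but not analyzed in \cite{SSS}. Finally, for a fixed weight $M$ and small $\delta t$, FlowBBAp with MPCLS needs no step bound (Proposition~\ref{prop:nocap}).

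Section~\ref{sec:alg} fixes the algorithm and derives the one-step estimates. Section~\ref{sec:global} constructs three Lyapunov sequences and proves convergence. Section~\ref{sec:sharp} discusses the preconditioner and gives the counterexamples, and Section~\ref{sec:conclusion} lists the cases that remain open.

\section{Algorithm and basic estimates}\label{sec:alg}
\subsection{Preliminaries}
The limiting subdifferential of $E$ is $\partial E=\partial H+f$, and $u$ is critical if $\mathbf 0\in\partial E(u)$. Since $E$ is lower semicontinuous and level-bounded, it is bounded below. We write $\|u\|_M^2=\ip{Mu}{u}$.

\begin{definition}[KL function and KL exponent]
We call $E$ a KL function if each critical point $\bar x$ admits a neighborhood $\mathcal O$, a number $\nu>0$, and a continuous concave function $\psi$ on $[0,\nu)$, with $\psi(0)=0$ and with a continuous positive derivative on $(0,\nu)$, such that
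\begin{equation}\label{eq:KL}
\psi'(E(x)-E(\bar x))\dist(\mathbf 0,\partial E(x))\ge1\quad\text{whenever }x\in\mathcal O,\ 0<E(x)-E(\bar x)<\nu.
\end{equation}
If $\psi(s)$ can be taken as a multiple of $s^{1-\theta}$ with $\theta\in[0,1)$, then $E$ has KL exponent $\theta$ at $\bar x$.
\end{definition}

Semi-algebraic energies are KL functions \cite{ABS}. If a KL function is constant on a compact set of critical points, then \eqref{eq:KL} holds with one $\psi$ and one $\nu$ on a neighborhood of the whole set \cite[Lemma 6]{BST}.

Dividing $H$, $F$, $M$, $\alpha$ and $1/\delta t$ by $L$ changes neither the iterates nor $a$ and $b$. \emph{In all proofs and auxiliary estimates we therefore take $L=1$}, so that $\alpha=a$ and $2/(3\delta t)=b$. Then $K=F+\frac12\|\cdot\|^2$ is convex with a $2$-Lipschitz gradient. This shift is a familiar device in performance estimation \cite{THG}. The Bregman distance $D(x',x)=K(x')-K(x)-\ip{\nabla K(x)}{x'-x}$ satisfies
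\begin{equation}\label{eq:FD}
F(x')-F(x)=\ip{f(x)}{x'-x}+D(x',x)-\tfrac12\|x'-x\|^2 .
\end{equation}
With $w=\nabla K(x')-\nabla K(x)$, we have $\frac14\|w\|^2\le D(x',x)\le\|x'-x\|^2$ by \cite[Theorem 2.1.5]{Nesterov}. Since $D(x',x)+D(x,x')=\ip{w}{x'-x}$, it follows that
\begin{equation}\label{eq:coco}
D(x',x)\le\ip{w}{x'-x}-\tfrac14\|w\|^2,\qquad \tfrac12\|w\|^2\le\ip{w}{x'-x}.
\end{equation}
We need a version of these inequalities for three collinear points.

\begin{lemma}\label{lem:three}
Let $u,d\in X$, $\rho\ge1$ and $w=\nabla K(u+\rho d)-\nabla K(u)$. Then
\[
\|w\|\le2\rho\|d\|,\qquad \ip wd\ge\frac{\|w\|^2}{2\rho},\qquad D(u+d,u)\le\ip wd-\frac{\|w\|^2}{2(1+\rho)}.
\]
\end{lemma}
\begin{proof}
In view of \eqref{eq:coco}, only the last inequality for $\rho>1$ needs a proof. Put $z=\nabla K(u+d)-\nabla K(u)$. By \eqref{eq:coco}, we have $D(u+d,u)\le\ip zd-\frac14\|z\|^2$ and $\|w-z\|^2\le2(\rho-1)\ip{w-z}{d}$. Hence, by the Cauchy--Schwarz inequality,
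\[
\ip wd-D(u+d,u)\ge\frac{\|z\|^2}4+\frac{\|w-z\|^2}{2(\rho-1)}\ge\frac{\|w\|^2}{4+2(\rho-1)}.\qedhere
\]
\end{proof}

\subsection{The algorithm and its one-step energy estimates}
Equation \eqref{eq:scheme} is the optimality condition of a strongly convex problem, so it determines $y^n$ uniquely for every $\delta t>0$.

\begin{algorithm}[ht]
\caption{FlowBBAp ($\kappa=0$) and FlowBBApe ($\kappa=\frac13$) of \cite{SSS}}\label{alg}
\begin{algorithmic}[1]
\State Fix $u^{-1}=u^0$, $0<\delta t\le1/L$, $\alpha>0$, $\beta\in(0,1)$, a trial step $\bar\lambda>0$, and one of the criteria \eqref{eq:MPCLS}, \eqref{eq:NLS}. Put $n=0$.
\State Compute $y^n$ from \eqref{eq:scheme} and put $d^n=y^n-u^n$.
\State Let $\lambda_n$ be the first of $\bar\lambda,\beta\bar\lambda,\beta^2\bar\lambda,\dots$ that passes the criterion. Put $\lambda_n=0$ if $d^n=0$, or if the search is skipped or abandoned.
\State Put $u^{n+1}=y^n+\lambda_nd^n$, increase $n$ by one, and return to Step 2.
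\end{algorithmic}
\end{algorithm}

In \cite{SSS}, NLS is skipped when $\ip{\nabla E(y^n)}{d^n}>0$. We also allow either search to be abandoned after finitely many failed trials, because $d^n$ need not be a descent direction in our setting. We do not stop at $d^n=0$, since this alone does not make $u^n$ critical. The convergence proofs use only that $\lambda_n\ge0$ satisfies the criterion. The counterexamples accept the first trial at every iteration, so these conventions play no role in them.

We use the notation
\begin{gather*}
\rho_n=1+\lambda_n,\qquad s^n=u^{n+1}-u^n=\rho_nd^n,\qquad w^n=\nabla K(u^{n+1})-\nabla K(u^n),\\
q^n=bs^{n-1}-f(u^n)+f(u^{n-1})=(b+1)s^{n-1}-w^{n-1},\qquad \mu_n=\tfrac12\kappa^2\|s^{n-1}\|_M^2 .
\end{gather*}
Then \eqref{eq:scheme} and the definition of $E^n$ become
\begin{align}
v^n+f(u^n)&=q^n-3bd^n-M(d^n-\kappa s^{n-1}),\label{eq:opt}\\
E^n(u^n+x)&=E(u^n+x)+b\|x\|^2-\ip{q^n}{x}+\text{const},\label{eq:En}
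\end{align}
where the constant does not depend on $x$. Either criterion ensures that $u^n\in\dom H$ for $n\ge1$.

\begin{proposition}\label{prop:basic}
Let $n\ge1$ and $\kappa\rho_n\le1$. Then
\begin{equation}\label{eq:basic}
E(y^n)-E(u^n)\le\ip{q^n}{d^n}-(3b+\tfrac12)\|d^n\|^2+D(y^n,u^n)+\mu_n-\mu_{n+1}.
\end{equation}
\end{proposition}
\begin{proof}
Add $H(y^n)-H(u^n)\le\ip{v^n}{d^n}$ to \eqref{eq:FD} and insert \eqref{eq:opt}. The terms containing $M$ are
\[
-\|d^n\|_M^2+\kappa\ip{Ms^{n-1}}{d^n}\le\mu_n-\tfrac12\|d^n\|_M^2\le\mu_n-\mu_{n+1}.\qedhere
\]
\end{proof}

The next estimate shows that a step accepted by MPCLS lowers $E^n$ by an amount proportional to $\rho_n$. It is the source of the bound of order $1/\delta t$.

\begin{proposition}\label{prop:long}
Let $n\ge1$ and let $\lambda_n>0$ satisfy \eqref{eq:MPCLS}. Then $E^n(u^{n+1})-E^n(u^n)\le-R_2\rho_n\|d^n\|^2$.
\end{proposition}
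\begin{proof}
Drop the index from $\rho_n,\lambda_n,d^n$ and put $\phi(t)=E^n(u^n+td)-E^n(u^n)$. By \eqref{eq:En}, the function $\phi(t)-(b-\frac12)t^2\|d\|^2$ is convex, and it vanishes at $0$. Its value at $\rho$ is thus at least $\rho$ times its value at $1$, that is,
\[
\rho\phi(1)\le\phi(\rho)-(b-\tfrac12)\rho\lambda\|d\|^2 .
\]
The criterion gives $\phi(1)\ge\phi(\rho)+a\lambda\|d\|^2$. Hence $\lambda\phi(\rho)\le-R_2\rho\lambda\|d\|^2$, and we divide by $\lambda$.
\end{proof}

\section{The global convergence under the enlarged step bounds}\label{sec:global}
From now on $\delta t\le1/L$, that is, $b\ge\frac23$. In the proofs of the three lemmas below, $\rho,\lambda,d,w$ stand for $\rho_n,\lambda_n,d^n,w^n$.

\subsection{Energy decay with the MPCLS criterion}
The constant $R_1$ is the larger root of
\[
P(\rho)=2b+\tfrac12+a(\rho-1)-\rho^2 .
\]
Since $P(1)>0$, we have $R_1>1$ and $P>0$ on $[1,R_1)$.

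\begin{lemma}\label{lem:A}
Let $n\ge1$ and $\kappa\rho_n\le1$, and assume \eqref{eq:MPCLS}. The sequence
\[
A_n=E(u^n)+\frac{\|q^n\|^2}{2(b+1)}+\mu_n
\]
satisfies $A_{n+1}\le A_n-c_n\|d^n\|^2$, where $c_n=\frac15$ if $\rho_n\le\frac76$ and $c_n=P(\rho_n)$ if $\rho_n>\frac76$. If $\rho_n>\frac76$ and $\kappa=0$, one may also take $c_n=\rho_n(R_2-\rho_n)$.
\end{lemma}
\begin{proof}
Put $\Delta=E^n(u^{n+1})-E^n(u^n)$. By \eqref{eq:En}, $E(u^{n+1})-E(u^n)=\Delta-b\|s^n\|^2+\ip{q^n}{s^n}$. Moreover,
\[
\ip{q^n}{s^n}\le\frac{\|q^n\|^2}{2(b+1)}+\frac{b+1}2\|s^n\|^2,\qquad
\frac{\|q^{n+1}\|^2}{2(b+1)}=\frac{b+1}2\|s^n\|^2-\rho\ip wd+\frac{\|w\|^2}{2(b+1)} .
\]
Therefore
\begin{equation}\label{eq:Astep}
A_{n+1}-A_n\le\Delta+\rho^2\|d\|^2-\rho\ip wd+\frac{\|w\|^2}{2(b+1)}+\mu_{n+1}-\mu_n .
\end{equation}
Since $\rho\ip wd\ge\frac12\|w\|^2$, the last assertion follows from \eqref{eq:Astep} and Proposition~\ref{prop:long}.

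For the other assertions, \eqref{eq:MPCLS}, \eqref{eq:En} and \eqref{eq:basic} give
\[
\Delta\le-(2b+\tfrac12+a\lambda)\|d\|^2+D(y^n,u^n)+\mu_n-\mu_{n+1}.
\]
We insert this into \eqref{eq:Astep} and apply the third and then the second inequality of Lemma~\ref{lem:three}:
\begin{align*}
A_{n+1}-A_n&\le-P(\rho)\|d\|^2-\lambda\ip wd+\frac{\|w\|^2}2\Big(\frac1{b+1}-\frac1{1+\rho}\Big)\\
&\le-P(\rho)\|d\|^2+\frac{\|w\|^2}2\Big(\frac1{\rho(1+\rho)}-\frac b{b+1}\Big).
\end{align*}
Here $b/(b+1)\ge\frac25$. If $\rho>\frac76$, the last bracket is negative. If $\rho\le\frac76$, it is at most $\frac1{10}$. Then $\|w\|\le2\rho\|d\|$ bounds the right-hand side by $(-\frac{11}6+\frac65\rho^2)\|d\|^2\le-\frac15\|d\|^2$.
\end{proof}

For large time steps it is better to compare $y^{n+1}$ directly with $y^n$. This is needed only for $b<\frac54$. Indeed, $R_1^2\ge2b+\frac12$ and
\[
(2b+\tfrac12)(2b+3)^2-(6b+2)^2=\tfrac12(4b-1)(4b^2-4b-1),
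\]
so that
\begin{equation}\label{eq:R1R3}
R_1>R_3\qquad\text{for }b\ge\tfrac54 .
\end{equation}
The following lemma does not use any line search criterion.

\begin{lemma}\label{lem:B}
Let $\frac23\le b\le\frac54$ and $\gamma=(2-b)(6b+1)/(2b+3)$, and define
\[
B_n=E(y^n)-D(y^n,u^n)+\big(3b+\tfrac12-\tfrac\gamma2\big)\|d^n\|^2+\tfrac12\|d^n\|_M^2 .
\]
Then $B_n\ge E(y^n)$. If $\rho_n\le R_3$, then $B_{n+1}\le B_n-\frac13(R_3-\rho_n)\|d^n\|^2$.
\end{lemma}
\begin{proof}
Put $\ell=R_3-1=\frac{4b-1}{2b+3}\in[\frac5{13},\frac8{11}]$ and $\gamma_\lambda=b+1-(2b-1)\lambda$. Then $\gamma=\gamma_\ell\le\gamma_\lambda\le b+1$ for $0\le\lambda\le\ell$. On $[\frac23,\frac54]$ we have $b(2-b)\ge\frac89$, and hence
\[
7b(2-b)(6b+1)\ge\tfrac{56}9(6b+1)\ge(6b+2)(2b+3).
\]
The last inequality holds at both endpoints, and so on the whole interval by convexity. Thus
\begin{equation}\label{eq:gamma}
\gamma\ge\frac{6b+2}{7b}\ge1 .
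\end{equation}
The bound $B_n\ge E(y^n)$ follows from $D(y^n,u^n)\le\|d^n\|^2$ and $3b-\frac12-\frac\gamma2\ge\frac52b-1>0$.

Write $d^+=d^{n+1}$, so that $y^{n+1}-y^n=d^++\lambda d$. The convexity of $H$ and two uses of \eqref{eq:FD} with $x=u^{n+1}$ give
\begin{equation}\label{eq:yy}
\begin{aligned}
E(y^{n+1})-E(y^n)\le{}&\ip{v^{n+1}+f(u^{n+1})}{d^++\lambda d}+D(y^{n+1},u^{n+1})-\tfrac12\|d^+\|^2\\
&-D(y^n,u^{n+1})+\tfrac12\lambda^2\|d\|^2 .
\end{aligned}
\end{equation}
We insert \eqref{eq:opt} into the inner product. Its part containing $M$ is
\[
-\|d^+\|_M^2+(\kappa\rho-\lambda)\ip{Md}{d^+}+\kappa\rho\lambda\|d\|_M^2
\le-\tfrac12\|d^+\|_M^2+\tfrac12(\kappa^2\rho^2+\lambda^2)\|d\|_M^2,
\]
where $\kappa^2\rho^2+\lambda^2\le(\frac{19}{33})^2+(\frac8{11})^2<1$. Since $q^{n+1}-3b\lambda d=\gamma_\lambda d-w$, its remaining part is
\[
\ip{q^{n+1}-3bd^+}{d^++\lambda d}\le-\big(3b-\tfrac\gamma2\big)\|d^+\|^2+\frac{\|\gamma_\lambda d-w\|^2}{2\gamma}+(b+1)\rho\lambda\|d\|^2-\lambda\ip wd .
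\]
The definition of $D$ and \eqref{eq:coco} also give
\[
D(y^n,u^n)-D(y^n,u^{n+1})=D(u^{n+1},u^n)-\lambda\ip wd\le\ip wd-\tfrac14\|w\|^2 .
\]
Combining these three estimates with \eqref{eq:yy}, we obtain
\begin{equation}\label{eq:Bstep}
B_{n+1}-B_n\le Q\|d\|^2-\Big(\frac{\gamma_\lambda}\gamma-1+\lambda\Big)\ip wd+\Big(\frac1{2\gamma}-\frac14\Big)\|w\|^2,
\end{equation}
where
\begin{align*}
Q&=\frac\gamma2+\frac{\gamma_\lambda^2}{2\gamma}-3b-\frac12+(b+1)\rho\lambda+\frac{\lambda^2}2
=\frac{(2b-1)^2(\ell-\lambda)^2}{2\gamma}-\Big(b+\frac32\Big)\rho(\ell-\lambda)\\
&\le(\ell-\lambda)\Big(\frac9{11}-\Big(b+\frac32\Big)\rho\Big).
\end{align*}
By Lemma~\ref{lem:three}, the terms of \eqref{eq:Bstep} containing $w$ are at most $G(\lambda)\|w\|^2/(2\gamma\rho)$, with the affine function
\[
G(\lambda)=(1+\lambda)\big(1-\tfrac\gamma2\big)-\gamma\lambda-(\gamma_\lambda-\gamma).
\]
We have $G(0)=\frac\gamma2-b\le\frac16$, and $G(\ell)=(6b+2-7b\gamma)/(2b+3)\le0$ by \eqref{eq:gamma}. Hence $G(\lambda)\le(\ell-\lambda)/(6\ell)\le\frac12(\ell-\lambda)$. As $\|w\|\le2\rho\|d\|$ and $\gamma\ge1$, these terms are at most $\rho(\ell-\lambda)\|d\|^2$. The claim follows because $(b+\frac12)\rho-\frac9{11}\ge\frac76-\frac9{11}>\frac13$.
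\end{proof}

\subsection{Energy decay with the NLS criterion}
From $R_4-1=(2b-\frac12)/(b+1-\bar a)$ and $b\ge\frac23$ we get $\frac32\le R_4<3$.

\begin{lemma}\label{lem:N}
Let $n\ge1$ and $\rho_n\le R_4$, and assume \eqref{eq:NLS}. The sequence
\[
\tilde A_n=E(u^n)+\frac{\|q^n\|^2}{2(b+1)R_4}+\mu_n
\]
satisfies $\tilde A_{n+1}\le\tilde A_n-\frac1{36}(R_4-\rho_n)\|d^n\|^2$.
\end{lemma}
\begin{proof}
The criterion remains true with $\bar a$ in place of $a$. Write $R=R_4$ and $\gamma=(b+1)R$. Then $3b+\frac12+\bar a\lambda=\gamma-\bar a(R-\rho)$, and $\gamma\ge1+R$ because $bR\ge1$. We add \eqref{eq:NLS} to \eqref{eq:basic} and use
\[
\ip{q^n}{d}\le\frac{\|q^n\|^2}{2\gamma}+\frac\gamma2\|d\|^2,\qquad q^{n+1}=\frac{\gamma\rho}{R}d-w .
\]
Together with the third inequality of Lemma~\ref{lem:three}, this yields
\begin{align*}
\tilde A_{n+1}-\tilde A_n
&\le\Big(\bar a(R-\rho)-\frac\gamma2+\frac{\gamma\rho^2}{2R^2}\Big)\|d\|^2+\frac{R-\rho}R\ip wd-\Big(\frac1{1+\rho}-\frac1\gamma\Big)\frac{\|w\|^2}2\\
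&\le(R-\rho)\bigg[\Big(\bar a-\frac{(1+R)(R+\rho)}{2R^2}\Big)\|d\|^2+\frac{\ip wd}R-\frac{\|w\|^2}{2(1+\rho)(1+R)}\bigg].
\end{align*}
By Young's inequality, the last two terms in the bracket add up to at most $(1+\rho)(1+R)\|d\|^2/(2R^2)$. The bracket is therefore at most
\[
\Big(\bar a-\frac{R^2-1}{2R^2}\Big)\|d\|^2\le\Big(\frac14-\frac5{18}\Big)\|d\|^2=-\frac1{36}\|d\|^2.\qedhere
\]
\end{proof}

\subsection{Convergence of the iterates}
We can now prove the main convergence result. The last part of the proof follows the usual KL argument \cite{ABS,BST}, arranged so that the KL inequality is applied only to $E$.

\begin{theorem}\label{thm:global}
Let $0<\delta t\le1/L$ and $\alpha>0$, and let $M$ be any self-adjoint positive-semidefinite weight. Let $\{u^n\}_n$ and $\{y^n\}_n$ be produced by Algorithm~\ref{alg} for problem \eqref{eq:problem}, in one of the following settings:
\begin{itemize}
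\item[\rm(a)] FlowBBAp with MPCLS, and $1+\lambda_{\max}<R^*$;
\item[\rm(b)] FlowBBAp or FlowBBApe with NLS, and $1+\lambda_{\max}<R_4$;
\item[\rm(c)] FlowBBApe with MPCLS, and $1+\lambda_{\max}<\min\{3,\max\{R_1,R_3\}\}$.
\end{itemize}
Then:
\begin{itemize}
\item[\rm(i)] $\sum_n\|u^{n+1}-u^n\|^2<\infty$ and $\sum_n\dist(\mathbf 0,\partial E(y^n))^2<\infty$.
\item[\rm(ii)] $E(y^n)$ has a finite limit $\zeta$, the sequence $\{u^n\}_n$ is bounded, and each of its cluster points is a critical point with energy $\zeta$.
\item[\rm(iii)] If $E$ is a KL function, then $\sum_n\|u^{n+1}-u^n\|<\infty$, and $u^n$ converges to a critical point of $E$.
\end{itemize}
\end{theorem}
\begin{proof}
In every setting $\kappa\rho_n\le1$. In setting (b), put $V_n=\tilde A_n$. In settings (a) and (c), put $V_n=A_n$ if $1+\lambda_{\max}<R_1$, or if $\kappa=0$ and $1+\lambda_{\max}<R_2$. In the remaining case $R_1\le1+\lambda_{\max}<R_3$. Then $b<\frac54$ by \eqref{eq:R1R3}, and we put $V_n=B_n$. Lemmas~\ref{lem:A}--\ref{lem:N} provide $c>0$ with
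\begin{equation}\label{eq:V}
\inf E\le V_{n+1}\le V_n-c\|d^n\|^2,\qquad n\ge1 .
\end{equation}
Let $\varepsilon_n=\|d^n\|+\|d^{n-1}\|$ and $\xi^n=v^n+f(y^n)\in\partial E(y^n)$. We claim that, for some $C>0$,
\begin{equation}\label{eq:compare}
\|\xi^n\|\le C\varepsilon_n,\qquad V_{n+1}-C\varepsilon_n^2\le E(y^n)\le V_n+C\varepsilon_n^2 .
\end{equation}
Since $\rho_n$ is bounded, $s^{n-1}$ and $q^n$ are $O(\|d^{n-1}\|)$. The first bound thus follows from \eqref{eq:opt} and the Lipschitz continuity of $f$. For $V_n=B_n$, the other two follow from $E(y^n)\le B_n$ and $B_{n+1}\le B_n\le E(y^n)+O(\|d^n\|^2)$. For $A_n$ and $\tilde A_n$, we have $0\le V_n-E(u^n)=O(\|d^{n-1}\|^2)$. In addition, \eqref{eq:basic} gives $E(y^n)\le E(u^n)+O(\varepsilon_n^2)$, and the criterion, with \eqref{eq:En} in the case of MPCLS, gives $E(u^{n+1})\le E(y^n)+O(\varepsilon_n^2)$. This proves \eqref{eq:compare}.

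By \eqref{eq:V}, $V_n$ decreases to a finite limit $\zeta$ and $\sum_n\|d^n\|^2<\infty$. With \eqref{eq:compare}, this proves (i) and $E(y^n)\to\zeta$. Since $E$ is level-bounded and $d^n\to0$, the sequences $\{y^n\}_n$ and $\{u^n\}_n$ are bounded and have the same compact cluster set $\Omega$. Let $y^n\to u^*$ along a subsequence. Then $v^n\to-f(u^*)$ along it, and $u^*$ is critical because $\partial H$ has a closed graph. The inequality $H(y^n)\le H(u^*)+\ip{v^n}{y^n-u^*}$ and lower semicontinuity give $E(u^*)=\zeta$. This proves (ii).

For (iii), put $r_n=V_n-\zeta$. If some $r_n$ vanishes, then the iterates are eventually constant by \eqref{eq:V}. Otherwise, take $\psi$ from the uniform KL inequality on $\Omega$, and let $n$ be large. Either $r_{n+1}\le2C\varepsilon_n^2$, or $E(y^n)-\zeta\ge r_{n+1}/2$ by \eqref{eq:compare}. In the second case, \eqref{eq:KL} and the monotonicity of $\psi'$ give $C\varepsilon_n\psi'(r_{n+1}/2)\ge1$. In both cases the concave function $\varphi(r)=2\sqrt{2Cr}+2C\psi(r/2)$ satisfies
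\begin{equation}\label{eq:varphi}
\varepsilon_n\varphi'(r_{n+1})\ge1 .
\end{equation}
Hence $c\|d^{n+1}\|^2\le r_{n+1}-r_{n+2}\le\varepsilon_n\big(\varphi(r_{n+1})-\varphi(r_{n+2})\big)$, and so
\[
\|d^{n+1}\|\le\tfrac14\big(\|d^n\|+\|d^{n-1}\|\big)+\tfrac1c\big(\varphi(r_{n+1})-\varphi(r_{n+2})\big).
\]
We sum from a large index $k$ to an arbitrary finite index and absorb the repeated terms on the left. This gives
\begin{equation}\label{eq:tail}
\sum_{n>k}\|d^n\|\le\varepsilon_k+\tfrac2c\varphi(r_{k+1}).
\end{equation}
Since $\|u^{n+1}-u^n\|\le(1+\lambda_{\max})\|d^n\|$, statement (iii) follows.
\end{proof}

The local rates also hold on the enlarged range. We use the argument of \cite{AB}; see \cite{LiPong} for the related transfer of a KL exponent from an energy to a potential function.

\begin{theorem}[Local convergence rate]\label{thm:rate}
In the situation of Theorem~\ref{thm:global}(iii), let $E$ have KL exponent $\theta$ at the limit $u^*$.
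\begin{itemize}
\item[\rm(i)] If $\theta\le\frac12$, then $\|u^n-u^*\|=O(\eta^n)$ for some $\eta\in(0,1)$.
\item[\rm(ii)] If $\theta>\frac12$, then $\|u^n-u^*\|=O(n^{-(1-\theta)/(2\theta-1)})$.
\end{itemize}
\end{theorem}
\begin{proof}
We may assume that all $r_n$ are positive. With $\vartheta=\max\{\theta,\frac12\}$, we have $\varphi(r)=O(r^{1-\vartheta})$ and $\varphi'(r)=O(r^{-\vartheta})$ as $r\to0$. Also $\varepsilon_n^2\le\frac2c(r_{n-1}-r_{n+1})$ by \eqref{eq:V}. Thus \eqref{eq:varphi} and \eqref{eq:tail} give, for large $n$,
\[
r_{n+1}^{2\vartheta}\le C'(r_{n-1}-r_{n+1}),\qquad\|u^{n+1}-u^*\|=O(r_{n-1}^{1-\vartheta}).
\]
If $\vartheta=\frac12$, then $r_n$ decays geometrically, which proves (i). Let $\vartheta>\frac12$. The difference $r_{n+1}^{1-2\vartheta}-r_{n-1}^{1-2\vartheta}$ is at least $(2\vartheta-1)4^{-\vartheta}/C'$ when $r_{n-1}\le2r_{n+1}$, and at least $(2^{2\vartheta-1}-1)r_1^{1-2\vartheta}$ otherwise. Summation gives $r_n=O(n^{-1/(2\vartheta-1)})$, which proves (ii).
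\end{proof}

\section{Preconditioners and counterexamples}\label{sec:sharp}
\subsection{Preconditioners that need no step bound}
The bounds of Theorem~\ref{thm:global}, like those of \cite{SSS}, are uniform in $M$. If $M$ is not too large, MPCLS enforces the bound by itself.

\begin{proposition}\label{prop:nocap}
Let $\delta t\le1/L$ and
\begin{equation}\label{eq:nocap}
3b+\|M\|/L<(b+\tfrac12)(b-\tfrac12+a).
\end{equation}
Then the conclusions of Theorems~\ref{thm:global} and~\ref{thm:rate} hold for FlowBBAp with MPCLS and every trial step $\bar\lambda>0$.
\end{proposition}
\begin{proof}
Let $\lambda_n>0$, so that $d^n\ne0$. The function $t\mapsto D(u^n+td^n,u^n)$ is nondecreasing for $t\ge0$, and $H(u^{n+1})-H(y^n)\ge\lambda_n\ip{v^n}{d^n}$. Hence \eqref{eq:FD}, \eqref{eq:En} and \eqref{eq:opt} give
\begin{align*}
E^n(u^{n+1})-E^n(y^n)&\ge(b-\tfrac12)(\rho_n^2-1)\|d^n\|^2+\lambda_n\ip{v^n+f(u^n)-q^n}{d^n}\\
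&\ge\lambda_n\big((b-\tfrac12)(\rho_n+1)-3b-\|M\|\big)\|d^n\|^2 .
\end{align*}
By \eqref{eq:MPCLS}, we get $\rho_n\le(3b+\|M\|-R_2)/(b-\frac12)$. This constant is smaller than $R_2$ by \eqref{eq:nocap}. The remaining steps have $\rho_n=1<R_1$. So setting (a) of Theorem~\ref{thm:global} applies.
\end{proof}

The right-hand side of \eqref{eq:nocap} grows like $\delta t^{-2}$. The symmetric Gauss--Seidel and Jacobi weights of \cite[Section 4.1]{SSS} stay bounded as $\delta t\to0$, so both satisfy \eqref{eq:nocap} for small $\delta t$. For $M=0$ it suffices that $\delta t\le1/(5L)$.

\subsection{Counterexamples above the bounds}
In this subsection $\lambda=\bar\lambda$ is the trial step and $\rho=1+\bar\lambda$. We first reduce the construction of a nonconvergent run to the choice of one real number.

\begin{lemma}\label{lem:cycle}
Let $\kappa\rho<1$. Suppose that some $c\in\mathbb R$ satisfies
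\begin{equation}\label{eq:c}
1-\tfrac\rho2<c<\min\big\{\tfrac\rho2,\ (b+1)\rho-3b\big\}
\end{equation}
and, according to the criterion in use,
\begin{equation}\label{eq:ctest}
\tfrac12+\lambda(b+a-\rho)<c\quad\text{\rm(MPCLS)},\qquad\qquad\tfrac12+a\lambda<c<1\quad\text{\rm(NLS)}.
\end{equation}
Then on $X=\mathbb R^3$ there are a convex semi-algebraic $H$ with Lipschitz gradient, a quadratic $F$ with $1$-Lipschitz gradient, a diagonal $M\succeq0$ and a point $u^0=u^{-1}$ with the following properties. The energy $E$ is coercive, and Algorithm~\ref{alg} accepts $\lambda_n=\bar\lambda$ at every iteration. Moreover, $\|u^{n+1}-u^n\|\ge\rho$, and $\|\nabla E(u^n)\|$ is a positive constant for $n\ge1$. In the NLS case, $\ip{\nabla E(y^n)}{d^n}<0$ for all $n$.
\end{lemma}
\begin{proof}
\emph{Step 1: a cycle in the plane.} Identify $\mathbb R^2$ with $\mathbb C$. For a large integer $N$, put $\omega=e^{2\pi i/N}$ and
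\[
m=\frac{(b+1)\rho-3b-c}{1-\kappa\rho}>0,\qquad g=(b+1+\kappa m)\rho\bar\omega-3b-m .
\]
The number $g$ is not real, hence not zero, and $g\to c$ as $N\to\infty$. For $n\in\mathbb Z$, define
\[
z^n=\frac{\rho\,\omega^n}{\omega-1},\qquad x^n=z^n+\omega^n,\qquad p^n=z^n+g\omega^n .
\]
Then $z^{n+1}=z^n+\rho\omega^n$. The points $p^n$ are the vertices of a regular $N$-gon centered at the origin, whose side length $|\rho+g(\omega-1)|$ tends to $\rho$. The distances $|z^n-p^n|=|g|$ and $|x^n-p^n|=|1-g|$ tend to $|c|$ and $|1-c|$, and both limits are below $\rho/2$ by \eqref{eq:c}. For large $N$, therefore, $p^n$ is the unique vertex nearest to $z^n$ and the unique vertex nearest to $x^n$.

All vertices have the same modulus. Hence $\sigma(z)=\max_j\ip{p^j}{z}\ge0$ coincides with $\ip{p^n}{z}$ near $z^n$ and $x^n$. Let
\[
H_0(z)=\min_{z'}\Big\{\sigma(z')+\frac{|z-z'|^2}{2h}\Big\}
\]
be its Moreau envelope. It is nonnegative, convex and semi-algebraic, and its gradient is Lipschitz. For small $h>0$ and $z$ near $z^n$ or $x^n$, the minimizer is $z-hp^n$, so $H_0(z)=\ip{p^n}{z}-\frac h2|p^0|^2$. Near these two points, $E_0=H_0-\frac12|\cdot|^2$ thus equals $-\frac12|z-p^n|^2$ plus a constant that does not depend on $n$. It follows that
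\begin{equation}\label{eq:values}
E_0(z^{n+1})-E_0(x^n)=\tfrac12-\re g,\qquad\ip{\nabla E_0(x^n)}{\omega^n}=\re g-1,\qquad|\nabla E_0(z^n)|=|g| .
\end{equation}

Consider the planar problem with $H=H_0$, $F=-\frac12|\cdot|^2$ and $M=mI$, and set $u^n=z^n$, $y^n=x^n$. Then $d^n=\omega^n$, $q^n=(b+1)\rho\omega^{n-1}$ and $v^n=p^n$. Both sides of \eqref{eq:opt} equal $g\omega^n$, so $x^n$ solves the subproblem. Call the left-hand side of a criterion minus its right-hand side the \emph{defect}. By \eqref{eq:En} and \eqref{eq:values}, the defect of the step $\lambda$ is
\[
T=\begin{cases}
\frac12-\re g+\lambda\big(b(\rho+1)-(b+1)\rho\re\omega+a\big)&\text{for MPCLS},\\[2pt]
\frac12-\re g+a\lambda&\text{for NLS}.
\end{cases}
\]
Its limit as $N\to\infty$ is negative by \eqref{eq:ctest}. We fix $N$ so large that $T<0$ and, in the NLS case, $\re g<1$. We then fix $h$.

\emph{Step 2: starting from $u^{-1}=u^0$.} We add a coordinate $t$ and use it to supply the missing initial momentum. On $\mathbb C\times\mathbb R$, let $F(z,t)=-\frac12|z|^2$ and $M=\operatorname{diag}(m,m,m')$. Fix $e_0>0$ with
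\begin{equation}\label{eq:e0}
T+(b\rho^2+a\lambda)e_0^2<0 .
\end{equation}
The number $m'$ will be large, and $O(1)$ denotes quantities bounded independently of $m'$ and $n$. The ratio $\tau=(b+\kappa m')\rho/(3b+m')$ tends to $\kappa\rho<1$ as $m'\to\infty$, so we may assume $0<\tau<1$. Put $e_n=\tau^ne_0$, $t_0=0$ and $t_{n+1}=t_n+\rho e_n$. The intended run is the bounded sequence
\[
u^n=(z^n,t_n),\qquad y^n=(x^n,t_n+e_n)\quad(n\ge0),\qquad u^{-1}=u^0 .
\]
By Step 1 and the choice of $\tau$, equation \eqref{eq:opt} holds for this run exactly when
\begin{equation}\label{eq:needed}
\nabla H(y^n)=(p^n,0)\quad(n\ge1),\qquad\nabla H(y^0)=(p^0,0)+\eta,
\end{equation}
where $\eta=-\big((b+1+\kappa m)\rho\bar\omega,\ (3b+m')e_0\big)$.

Let $\chi(s)$ equal $0$ for $s\le0$, $s^2/2$ for $0\le s\le1$, and $s-\frac12$ for $s\ge1$. Put
\[
\Lambda=(3b+m')\lambda e_0^2,\qquad H_1(u)=\chi\big(\ip{\eta}{u-y^0}+\Lambda/2\big).
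\]
For large $m'$ we have $H_1(y^0)=(\Lambda-1)/2$ and $\nabla H_1(y^0)=\eta$. For $n\ge1$, the last coordinates of $u^n$ and $y^n$ exceed that of $y^0$ by at least $\lambda e_0$. At these points the argument of $\chi$ is at most $-\Lambda/2+O(1)$. So $H_1$ vanishes near all of them once $m'$ is large. Let $\mathcal B$ be a closed ball that contains all $u^n$ and $y^n$ in its interior, and define
\[
H(u)=H_0(z)+H_1(u)+\dist(u,\mathcal B)^2,\qquad u=(z,t).
\]
This function is convex and semi-algebraic, has a Lipschitz gradient, and satisfies \eqref{eq:needed}. The energy is coercive because $E(u)\ge\dist(u,\mathcal B)^2-\frac12\|u\|^2$.

It remains to check the line search. For $n\ge1$, the new coordinate raises the defect by at most $(b\rho^2+a\lambda)e_n^2$, so the defect is negative by \eqref{eq:e0}. Also $\ip{\nabla E(y^n)}{d^n}=\re g-1$. For $n=0$, the defect is $-\Lambda/2+O(1)$ and $\ip{\nabla E(y^0)}{d^0}=-\Lambda/\lambda+O(1)$. Both are negative for large $m'$. By induction, Algorithm~\ref{alg} accepts its first trial at every iteration and generates the intended run. Finally, $\|u^{n+1}-u^n\|\ge|z^{n+1}-z^n|=\rho$, and $\|\nabla E(u^n)\|=|g|>0$ for $n\ge1$.
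\end{proof}

The conditions for the existence of $c$ reproduce the constants in \eqref{eq:R}.

\begin{theorem}\label{thm:sharp}
Let $L,\alpha>0$, $0<\delta t\le1/L$ and $\beta\in(0,1)$. Consider one of the following settings:
\begin{itemize}
\item[\rm(a)] FlowBBAp with MPCLS, and $1+\bar\lambda>R^*$;
\item[\rm(b)] FlowBBAp or FlowBBApe with NLS, $\alpha\le L/4$, and $R_4<1+\bar\lambda<3$;
\item[\rm(c)] FlowBBApe with MPCLS, and $R^*<1+\bar\lambda<3$.
\end{itemize}
Then there are a coercive semi-algebraic problem \eqref{eq:problem} on $\mathbb R^3$ with Lipschitz $\nabla H$, a diagonal weight $M\succeq0$ and a starting point such that Algorithm~\ref{alg} takes $\lambda_n=\bar\lambda$ for all $n$, the sequence $\{u^n\}_n$ is bounded and does not converge, and none of its cluster points is critical.

In particular, the bound in Theorem~\ref{thm:global}(a) is always best possible. The bound in Theorem~\ref{thm:global}(b) is best possible when $\alpha\le L/4$, and the bound in Theorem~\ref{thm:global}(c) is best possible when $R_2\le\max\{R_1,R_3\}<3$.
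\end{theorem}
\begin{proof}
In each setting $\kappa\rho<1$, so it suffices to find $c$ as in Lemma~\ref{lem:cycle}. For MPCLS there are two lower bounds and two upper bounds on $c$. The four differences are
\begin{align*}
\tfrac\rho2-\big(1-\tfrac\rho2\big)&=\lambda,\\
(b+1)\rho-3b-\big(\tfrac12+\lambda(b+a-\rho)\big)&=-P(\rho),\\
\tfrac\rho2-\big(\tfrac12+\lambda(b+a-\rho)\big)&=\lambda(\rho-R_2),\\
(b+1)\rho-3b-\big(1-\tfrac\rho2\big)&=(b+\tfrac32)(\rho-R_3).
\end{align*}
All of them are positive when $\rho>R^*$. For NLS the larger lower bound is $\frac12+a\lambda$. Subtracting it from the three upper bounds gives
\[
(\tfrac12-a)\lambda,\qquad(b+1-a)(\rho-R_4),\qquad\tfrac12-a\lambda .
\]
These numbers are positive because $a\le\frac14$ and $R_4<\rho<3$.
\end{proof}

Table~\ref{tab} evaluates the formulas. The new bounds do not decrease with $\alpha$, so the listed values are admissible for every $\alpha>0$.

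\begin{table}[ht]
\centering
\caption{Upper bounds on $\lambda_{\max}$, rounded to three decimals. The new bounds are shown in the limit $\alpha\to0$. The entries for \cite{SSS} at $\delta tL=2/3$ are one-sided limits.}\label{tab}
\begin{tabular}{lrrrrr}
\toprule
$\delta tL$&$1$&$2/3$&$1/3$&$0.1$&$0.01$\\
\midrule
MPCLS, \cite[Theorem 1]{SSS}&--&0.225&0.871&2.582&10.525\\
MPCLS, $R^*-1$&0.385&0.600&1.121&5.167&65.167\\
\midrule
NLS, \cite[Theorem 3]{SSS}&--&0.225&0.633&1.022&1.213\\
NLS, $R_4-1$&0.500&0.750&1.167&1.674&1.963\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
Unlike \eqref{eq:old}, the constant $R^*$ grows without bound with $\alpha$. For FlowBBAp with MPCLS, any prescribed trial step $\bar\lambda$ is therefore safe as soon as $\alpha>(\bar\lambda+\frac32)L-\frac2{3\delta t}$. The least squares experiments of \cite{SSS} use $L=\frac19$, $\delta t\approx6$, $\alpha=0.2$ and $\bar\lambda=5$, for which $R^*-1\approx1.3$. Theorem~\ref{thm:sharp} says nothing about those particular instances, but it rules out a guarantee that depends on these parameters alone. Raising $\alpha$ above $11/18$ provides such a guarantee with the same trial step.
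\end{remark}

\section{Conclusion}\label{sec:conclusion}
A restriction on the line search step is necessary in the convergence theorem of \cite{SSS}. For all $\delta t\le1/L$ and all Armijo constants, its exact value, uniformly over problems and preconditioners, is $R^*-1$. The same value applies to smooth and to nonsmooth implicit parts. For the normal line search with $\alpha\le L/4$, the exact value is $R_4-1$.

We have not decided what happens when $\lambda_{\max}$ equals the threshold. For NLS with $\alpha>L/4$, and for FlowBBApe with MPCLS outside the range stated in Theorem~\ref{thm:sharp}, our conditions are only shown to be sufficient. We also do not claim that $1/L$ is the largest time step that admits boosting.

\begin{thebibliography}{99}
\bibitem{AKT} H.~Abbaszadehpeivasti, E.~de Klerk, and A.~Taylor. On the convergence rate of the boosted difference-of-convex algorithm (DCA). arXiv:2510.16569, 2025.
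\bibitem{AFV} F.~J. Arag\'on Artacho, R.~M.~T. Fleming, and P.~T. Vuong. Accelerating the DC algorithm for smooth functions. \emph{Math. Program.}, 169:95--118, 2018.
\bibitem{AV} F.~J. Arag\'on Artacho and P.~T. Vuong. The boosted difference of convex functions algorithm for nonsmooth functions. \emph{SIAM J. Optim.}, 30:980--1006, 2020.
\bibitem{ARW} U.~M. Ascher, S.~J. Ruuth, and B.~T.~R. Wetton. Implicit-explicit methods for time-dependent partial differential equations. \emph{SIAM J. Numer. Anal.}, 32:797--823, 1995.
\bibitem{AB} H.~Attouch and J.~Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. \emph{Math. Program.}, 116:5--16, 2009.
\bibitem{ABS} H.~Attouch, J.~Bolte, and B.~F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. \emph{Math. Program.}, 137:91--129, 2013.
\bibitem{BST} J.~Bolte, S.~Sabach, and M.~Teboulle. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. \emph{Math. Program.}, 146:459--494, 2014.
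\bibitem{GTD} B.~Goujaud, A.~Taylor, and A.~Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.
\bibitem{LiPong} G.~Li and T.~K. Pong. Calculus of the exponent of Kurdyka--\L ojasiewicz inequality and its applications to linear convergence of first-order methods. \emph{Found. Comput. Math.}, 18:1199--1232, 2018.
\bibitem{MT} Y.~Malitsky and M.~K. Tam. A forward-backward splitting method for monotone inclusions without cocoercivity. \emph{SIAM J. Optim.}, 30:1451--1472, 2020.
\bibitem{Nesterov} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{Pierre} M.~Pierre. Maximum time step for the BDF3 scheme applied to gradient flows. arXiv:2002.03925, 2020.
\bibitem{QWWX} C.~Quan, H.~Wang, X.~Wang, and C.~Xu. Energy dissipation analysis of implicit-explicit linear multistep methods for gradient flows using a simple multiplier. arXiv:2605.26592, 2026.
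\bibitem{ShenYang} J.~Shen and X.~Yang. Numerical approximations of Allen--Cahn and Cahn--Hilliard equations. \emph{Discrete Contin. Dyn. Syst.}, 28:1669--1691, 2010.
\bibitem{SSS} X.~Shen, Z.~Shang, and H.~Sun. A boosted second-order convex splitting algorithm based on gradient flows. arXiv:2411.07661, 2024.
\bibitem{ShenSun} X.~Shen and H.~Sun. A preconditioned second-order convex splitting algorithm with extrapolation. Preprint, 2025.
\bibitem{THG} A.~B. Taylor, J.~M. Hendrickx, and F.~Glineur. Exact worst-case performance of first-order methods for composite convex optimization. \emph{SIAM J. Optim.}, 27:1283--1313, 2017.
\bibitem{WTOW} Z.~Wang, A.~Themelis, H.~Ou, and X.~Wang. A mirror inertial forward-reflected-backward splitting: global convergence and linesearch extension beyond convexity and Lipschitz smoothness. arXiv:2212.01504, 2022.
\end{thebibliography}
\end{document}
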